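# The Exact Exponential Cost of Testing Channel Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consistency testing asks whether the per-thread logs of a concurrent program can be interleaved into a legal execution. For $t$ threads and $m$ FIFO channels of capacity at most $k$, the algorithms of Shi, Møldrup, Mathur and Pavlogiannis pay a factor $t^{km}$, or $\min(k!,t^k)^m$ when the reads-from relation is given. We determine how far these bases can be lowered for every fixed $t\ge3$, assuming the Primal Pathwidth SETH, which follows from SETH.

When $m$ is fixed, the base $t$ is optimal, even with reads-from and a single channel. When $k\ge2$ is fixed and reads-from is given, the optimal base per channel is the balanced multinomial coefficient. Without reads-from, on logs in which every message is received, it is an extremal number that we compute for $k\le t+1$. For three threads and capacity four, these two bases are 12 and 14, against the earlier bounds of 24 and 81. Each of our lower bounds is equivalent to the hypothesis. The main construction shows that three or more straight-line threads can use the order of messages in one bounded queue as a rewritable memory of nearly $\log_2 t$ bits per slot.

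## 1 Introduction

Model checkers and predictive bug detectors repeatedly face one question: given what each thread did, is there an interleaving in which all of it could have happened? For shared memory, the complexity of this question was studied by Gibbons and Korach [4]. Shi, Møldrup, Mathur and Pavlogiannis [9] took it up for the bounded FIFO channels of languages such as Go. Their main algorithms search a *frontier graph*, whose nodes record how far each thread has advanced and what each channel contains. With a fixed number of threads, the whole exponential cost comes from the channel contents.

The NP-hardness results of [9] do not say which exponential is the right one. They leave open whether a queue of $k$ messages from $t$ senders can be handled at cost $2^k$ rather than $t^k$. They also leave open whether knowing the reads-from relation lowers the optimal base. We answer both questions for three or more threads, under a weakening of the Strong Exponential Time Hypothesis (SETH).

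### 1.1 Motivating Example

**Counting contents.** Let three threads share a full channel of capacity 4. If we know which send each receive observes, the positions of the threads determine which messages are buffered. Two of them have the same sender, so at most $4!/2=12$ orders are possible. If we know only values, there can be more:

```
τ1: snd(0) rcv(0) snd(0) snd(1) | rcv(0) rcv(3) snd(3) rcv(3)
τ2:        rcv(0) snd(0) snd(2) | rcv(1) rcv(3) snd(3)
τ3:        rcv(0) snd(0) snd(3) | rcv(2) rcv(3) snd(3)
```

At the bars, the channel can hold any permutation of $0,1,2,3$ that neither starts with 3 nor ends with 0. There are 14 of these, and each extends to a complete execution.

**Keeping contents.** A lower bound requires a way to compute with the contents. Suppose that a channel has exactly one free slot, and that every thread repeatedly sends and then receives. After a send the channel is full, so only the sender can move, and it must be the thread that expects the front message. The threads therefore copy the order of the queue exactly, with no redundancy. Most of our work goes into inspecting and changing an order that is stored this tightly.

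### 1.2 The Two Variants

An instance has $n$ events, $t$ threads and $m$ channels of capacity at most $k$. In VCh, each event carries a value. In VCh-rf, each receive names the send that it observes. An instance is *drained* if every channel has as many receives as sends.

Throughout, $t$ is fixed, and $O^*$ hides a polynomial in the input size that may depend on the fixed parameters. The bounds of [9] are $O^*(t^{km})$ for VCh and $O^*(\min(k!,t^k)^m)$ for VCh-rf.

### 1.3 Summary of Results

Our lower bounds assume the Primal Pathwidth SETH (pw-SETH) of Lampis [6], so they also hold under SETH.

*Table 1. Exponential factors for fixed $t\ge3$. The bases in the last column are optimal under pw-SETH.*

| Also fixed | Variant | Bound in [9] | Optimal |
|---|---|---|---|
| $m\ge1$ | VCh and VCh-rf | $t^{km}$ | $t^{km}$ |
| $k\ge2$ | VCh-rf | $\min(k!,t^k)^m$ | $M(t,k)^m$ |
| $k\ge2$ | VCh, drained | $t^{km}$ | $B(t,k)^m$ |
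| $2\le k\le t$ | VCh | $t^{km}$ | $(k!)^m$ |

We start with a few large channels, where the base cannot be improved.

**Theorem 1.1.** *Fix $t\ge3$ and $m\ge1$. Under pw-SETH, neither VCh-rf nor VCh can be solved in time $O^*((t-\varepsilon)^{km})$ for any $\varepsilon>0$.*

The theorem includes $m=1$, where there is no second channel to serve as a lock or as scratch space. By comparison, the NP-hardness proof of [9] for VCh-rf with constantly many channels uses five.

For many small channels, the bounds can be improved. Let

$$M(t,k)=\max_{k_1+\dots+k_t=k}\frac{k!}{k_1!\cdots k_t!}.$$

The maximum is attained when the $k_i$ differ by at most one.

Next, take a drained VCh instance with $t$ threads and one channel of capacity at most $k$, and cut each thread at some point. A sequence of values is *live* at the cut if some complete legal execution passes through the cut with that sequence in the channel. Let $B(t,k)$ be the largest number of live sequences over all such instances and cuts.

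**Theorem 1.2.** *Fix $t,k\ge1$. VCh-rf can be solved in time $O^*(M(t,k)^m)$. VCh can be solved in time $O^*(B(t,k)^m)$ on drained instances, and in time $O^*(\min(k!,t^k)^m)$ on all instances.*

**Theorem 1.3.** *Fix $t\ge3$ and $k\ge2$. Under pw-SETH, for every $\varepsilon>0$, VCh-rf cannot be solved in time $O^*((M(t,k)-\varepsilon)^m)$, and VCh on drained instances cannot be solved in time $O^*((B(t,k)-\varepsilon)^m)$.*

For $t\ge3$, the two bases agree up to $k=t$ and differ at $k=t+1$.

**Theorem 1.4.** *For all $t,k\ge1$ we have $M(t,k)\le B(t,k)\le\min(k!,t^k)$, and all three equal $k!$ when $k\le t$. Moreover,*

$$M(t,t+1)=\tfrac12(t+1)!\qquad\text{and}\qquad B(t,t+1)=(t^2-t+1)\,(t-1)!.$$

Finally, the hypothesis cannot be weakened.

**Theorem 1.5.** *If pw-SETH fails, then each algorithm excluded by Theorems 1.1 and 1.3 exists for some $\varepsilon>0$.*

**Outline.** Section 2 fixes notation, and Section 3 gives the algorithms. Sections 4 and 5 give the reductions behind Theorems 1.3 and 1.1. The appendices prove all lemmas and Theorem 1.4.

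## 2 Preliminaries

### 2.1 Events and Executions

**Instances.** Each thread is a sequence of sends and receives. A *concretization* is an interleaving of the threads that satisfies the following conditions.

- On a channel of capacity $c\ge1$, in every prefix, the number of sends minus the number of receives lies between $0$ and $c$.
- On a channel of capacity 0, the events come in adjacent pairs: a send, then a receive by another thread.
- On each channel, the $i$-th receive has the value of the $i$-th send (VCh), or is matched to the $i$-th send by the given reads-from relation (VCh-rf).

An instance is *consistent* if it has a concretization. A matched send and receive form a *message* $x$, and we write them as $\mathsf s(x)$ and $\mathsf r(x)$. Giving each message its own value turns VCh-rf into a special case of VCh.

**Frontiers.** A *frontier* consists of a prefix of each thread, so there are at most $(n+1)^t$ frontiers. A node of the frontier graph [9] consists of a frontier, the contents of the channels, and at most one pending send on a channel of capacity 0. An edge executes one event. Concretizations are the paths from the empty frontier to the full frontier with no pending send.

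### 2.2 The Hypothesis

A *path decomposition* of a CNF formula is a sequence of sets of variables, called bags. The variables of each clause lie together in some bag, and the bags containing any one variable are consecutive. The *width* is the largest bag size minus one.

**pw-SETH** states that there is no $\delta>0$ for which satisfiability can be decided in time $O^*(2^{(1-\delta)p})$, given a decomposition of width $p$. Lampis states it for 3-CNF and proves that allowing arbitrary clauses gives an equivalent hypothesis [6, Section 3]. SETH implies it, by placing all variables in one bag. All logarithms below are binary.

**Register programs.** Fix $b\ge1$ and let $\Sigma=\{0,1\}^b$. A *register program* has $\rho\ge2$ registers over $\Sigma$, initially zero, and a list of instructions $(i,j,R)$. Here $i\ne j$, and $R$ is a nonempty relation on $\Sigma^2$. The instruction replaces the contents $(x,y)$ of registers $i,j$ by any pair related to $(x,y)$ by $R$, and blocks if there is none. The program *accepts* if some run performs all instructions in order and ends with all registers zero.

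**Lemma 2.1.** *Under pw-SETH, there are no $b$ and $\delta>0$ for which acceptance can be decided in time $O^*(2^{(1-\delta)b\rho})$.*

## 3 Algorithms for Checking Consistency

### 3.1 Smaller Frontier Graphs

Suppose that for each frontier and channel we can list, in polynomial time, at most $\beta$ *admissible* contents, including all those that occur in concretizations. Searching only the nodes with admissible contents then takes time $O^*(\beta^m)$.

**With reads-from.** The frontier determines the set of buffered sends. Those of one thread are in program order. Hence there are at most $M(t,k)$ admissible orders, since $M$ is nondecreasing in $k$.

**Without reads-from.** It suffices to store values. The frontier determines their multiset, which leaves at most $k!$ sequences. As observed in [9], the frontier and the sequence of senders determine the content, which leaves at most $t^k$.

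**Drained instances.** Project the instance onto each channel. The projection has a frontier graph of polynomial size, so forward and backward reachability find its live sequences at every frontier. We take these as admissible. A concretization of the whole instance projects to a concretization of each channel, so none is lost. This gives $\beta=B(t,k)$ and proves Theorem 1.2.

### 3.2 Faster Algorithms if pw-SETH Fails

Consider a nondeterministic process that takes $n$ steps from a given initial state. A state consists of a *control* of $O(\log n)$ bits and $\nu\le n^{O(1)}$ cells over a fixed alphabet of size $\beta\ge2$. Each step accesses one cell, determined by the old and new controls. Its legality depends only on these controls and on the old and new contents of that cell. Acceptance depends on the final control. All of these conditions are computable in polynomial time.

**Lemma 3.1.** *If pw-SETH fails, the existence of an accepting run can be decided in time $O^*((\beta-\varepsilon)^\nu)$ for some $\varepsilon>0$.*

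We apply the lemma with the frontier and the pending send in the control.

For fixed $k$, use one cell per channel. It holds the index of the channel's content among the admissible ones. The list of admissible contents changes only at events on that channel.

For fixed $m$, assume $k\le n$ and use $k$ cells per channel, over an alphabet of size $t$. The $a$-th send on a channel writes its thread into cell $a\bmod k$, and the $a$-th receive reads that cell. The control also counts, for each channel and thread, how many of that thread's sends have been received. These counters take $O(\log n)$ bits and let a receive identify its send. Capacities are checked from the frontier. This proves Theorem 1.5.

## 4 The Hardness of Consistency with Fixed Capacity

Assume $t\ge3$ from now on. A *fragment* is a $t$-tuple of event sequences, and fragments are concatenated thread by thread.

### 4.1 Scheduling Gadgets

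Let $E$ be a fragment and $\Lambda$ a nonempty set of its interleavings. We add messages on auxiliary channels to obtain a fragment $G(E,\Lambda)$ that permits exactly $\Lambda$. The lock and the three-thread clause test below are those of [9].

**Barriers and locks.** In a *barrier*, each thread $i\ge2$ sends a message to thread 1 and then receives a reply. Thread 1 receives all these messages before sending any reply. Each message has its own channel of capacity 1.

A *critical section* begins with a send on a common channel of capacity 1 and ends with the matching receive. Two critical sections cannot overlap.

**The formula.** An interleaving of $E$ is determined by the atoms "$e$ before $f$", for events $e,f$ in different threads. Exclude each interleaving outside $\Lambda$ by one clause. Split long clauses using fresh variables, and repeat literals in short ones, to obtain a formula $F$ with exactly three literals per clause.

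**Construction.** The gadget consists of the following parts, with a barrier before and after each:

1. the fragment $E$, with every event placed in its own critical section;
2. for each fresh variable, one critical section in thread 1 and one in thread 2, the variable being true if the former runs first;
3. for each clause, a test.

Every literal occurrence $\lambda$ now says that one critical section precedes another. Give it a channel of capacity 2, on which the first of these sections sends $\lambda^+$ and the second sends $\lambda^-$. In the test for $\lambda_1\vee\lambda_2\vee\lambda_3$, thread $j\in\{1,2,3\}$ executes $\mathsf r(\lambda_j^+)\,\mathsf r(\lambda_{j+1}^-)$, with indices modulo 3.

**Lemma 4.1.** *In every concretization of a concatenation containing $G(E,\Lambda)$, the events of $E$ occur in an order from $\Lambda$, after all earlier fragments and before all later ones. Conversely, every order in $\Lambda$ extends to an interleaving of the gadget that legally takes the auxiliary channels from empty to empty.*

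### 4.2 Hardness with Many Small Channels

**Overview.** A group of channels stores one register. We write to a channel by running the first half of a fixed instance, and read from it by running the second half.

**Templates.** For VCh, let $\beta=B(t,k)$, and choose an instance and a cut attaining this number.

For VCh-rf, let $\beta=M(t,k)$, attained by $k_1,\dots,k_t$. Use the instance in which thread $i$ sends $k_i$ messages and then receives them in the same order. All values are distinct, the capacity is $k$, and the cut follows the sends.

In either case there are $\beta$ live sequences $w_1,\dots,w_\beta$. For each $w_q$, fix a concretization $\sigma_q^-\sigma_q^+$ that reaches the cut after $\sigma_q^-$, with content $w_q$. Call the fragments before and after the cut the *write half* and the *read half*.

**Reduction.** Fix $g\ge1$ and let $b=\lfloor g\log\beta\rfloor$. Give each register $g$ channels with the capacity of the template, and fix an injective encoding $\Sigma\to[\beta]^g$.

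For an instruction $(i,j,R)$, let $E$ consist of read halves on the $2g$ channels of registers $i$ and $j$, followed by write halves on the same channels. For each $((x,y),(x',y'))\in R$, put one schedule into $\Lambda$. It runs, channel by channel, the schedules $\sigma_q^+$ that encode $x,y$, and then the schedules $\sigma_q^-$ that encode $x',y'$.

Concatenate the gadgets $G(E,\Lambda)$ in program order. Prepend one gadget per register that writes zero, and append one per register that reads zero. Up to renaming the register channels, there are only constantly many different gadgets. Copies of the same gadget share their auxiliary channels.

For VCh, auxiliary messages receive distinct values. For VCh-rf, a receive in a read half is matched to the send of the same value in the preceding write half on its channel. The instance is drained.

**Lemma 4.2.** *The instance is consistent iff the program accepts.*

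The instance has polynomial size and $m=g\rho+O(1)$ channels. Given $0<\varepsilon<1$, a large enough $g$ satisfies $g\log(\beta-\varepsilon)\le(1-\delta)b$ for some $\delta>0$. An $O^*((\beta-\varepsilon)^m)$ algorithm would then contradict Lemma 2.1. This proves Theorem 1.3.

## 5 The Hardness of Consistency with a Fixed Number of Channels

We can no longer afford auxiliary channels. Section 5.1 shows how to rewrite a short part of a queue when free slots are available. Section 5.2 supplies those slots inside a queue that is otherwise kept nearly full. Section 5.3 simulates register programs.

### 5.1 Rewriting Gadgets

**Steps.** The *type* of a word over $[t]$ is its vector of letter counts. The *surplus* of a sequence over $\{\mathsf s,\mathsf r\}$ is its number of sends minus its number of receives.

A *step* consists of such sequences $S_1,\dots,S_t$, one per thread, and a *slack* $h\ge1$. We require the total surplus to be at most $h-1$. A *run* is an interleaving in which every prefix has surplus at most $h$. A slack is *large* if it exceeds the number of sends, in which case it imposes no constraint.

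The *input* of a run is the word listing the threads of its receives, in order. The *output* lists the threads of its sends. A step thus defines a relation on words. In a *chain* of steps, each thread receives the messages that it sent in the previous step, so the relations compose.

**The maze.** Fix a type $\alpha\ne0$ and a nonempty relation $R$ on words of type $\alpha$. List the concatenations $xy$ with $(x,y)\in R$ as $z_0,\dots,z_{Q-1}$. Set

$$T=2Q,\qquad N_i=(2\alpha_i+1)T-1.$$

Thread $i$ has *tokens* numbered $1,\dots,N_i$. Those numbered $T,2T,\dots,2\alpha_iT$ are *marked*. The first $\alpha_i$ marked tokens are *input tokens*, and the other $\alpha_i$ are *output tokens*.

A word $u$ of type $N$ orders the tokens. It is also a lattice path from $0$ to $N$, in which letter $i$ is a unit step in direction $i$. Write $\bar u$ for its subword of marked tokens.

Let $\pi_q$ be the path that starts at $(2q,\dots,2q)$ and, for each successive letter $i$ of $z_q$, takes $T$ steps in direction $i$. The *maze* $A$ consists of the points of all the paths $\pi_q$, together with the lattice points of the two cubes

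$$[0,T-1]^t\qquad\text{and}\qquad\prod_i\,[2\alpha_iT,\,N_i].$$

**Lemma 5.1.** *The words $\bar u$, over all paths $u$ that stay in $A$, are exactly $z_0,\dots,z_{Q-1}$.*

**Enforcing the maze.** For a function $\varphi$ from tokens to nonnegative integers, let $u[\varphi]$ be obtained from $u$ by repeating the letter of each token $e$ exactly $\varphi(e)$ times. We use three kinds of steps. In each, a thread executes one block for each of its tokens, in order.

| Step | Block of token $e$ | Slack |
|---|---|---|
| Guess | $\mathsf{s\,r\,s}$ for an input token, otherwise $\mathsf{s\,s}$ | large |
| Check | $\mathsf{s\,s\,r\,r}$ | $2$ |
| Relay$(\varphi,\psi,h)$, where $\varphi\ge2$ | $\mathsf r^{\varphi(e)-1}\,\mathsf s^{\psi(e)}\,\mathsf r$ | $h$ |

Let $v\notin A$ be a lattice point with $0\le v\le N$. Define $\varphi_v$ to be 3 on token $v_i+1$ of each thread $i$, where that token exists, and 2 elsewhere. Define $\psi_v$ in the same way from token $v_i$. Let $h_v$ be the number of nonzero coordinates of $v$.

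The chain for $R$ is:

1. Guess, then Check.
2. For each such $v$: Relay$(2,\varphi_v,\text{large})$, then Relay$(\varphi_v,\psi_v,h_v)$, then Relay$(\psi_v,2,\text{large})$.
3. Relay$(2,\chi,\text{large})$, where $\chi$ is 1 on output tokens and 0 elsewhere.

The first part guesses a path. The middle relay for $v$ runs out of slack exactly when the path visits $v$. The last part keeps only the output tokens.

**Lemma 5.2.** *This is a chain of valid steps, and it defines exactly $R$.*

### 5.2 Rewriting with One Free Slot

**Passes.** A *pass* is a step with slack 1 and total surplus 0, in which no thread ends with a send. The messages of passes are named, so one thread may receive a message that another thread sent in an earlier pass. A run takes an order of the input messages to an order of the output messages.

A *copy pass* divides its inputs into one list per thread. For each $x$ on its list, a thread executes $\mathsf s(x')\,\mathsf r(x)$, where $x'$ is a new message that takes over the role of $x$.

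**Lemma 5.3.** *A copy pass has a run on an input order iff that order agrees with every list. In that run, the pairs $\mathsf s(x')\,\mathsf r(x)$ execute one after another, so the order is preserved.*

To store a word of type $\alpha$, we use $\alpha_i$ numbered messages of *colour* $i$. An order of these messages *holds* the word spelled by their colours, provided that each colour appears in numerical order. The *standard* copy pass assigns colour $i$ to thread $i$, and so copies every word of the given type.

**Simulating a step.** Suppose the input order is $L\,w\,U$. Here $w$ is the input of a step $(S_1,\dots,S_t,h)$ with total surplus $\Delta$, and $L,U$ are fixed lists of messages with $|L|\ge h-1$ and $|U|\ge t$. Introduce lists $L',U'$ with

$$|L'|=|L|-(h-1),\qquad |U'|=|U|+(h-1)-\Delta.$$

Write $U=U_0\,e_1\cdots e_t$ and $U'=U_0'\,e_1'\cdots e_t'$. Use the pass

$$\begin{aligned}
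\text{thread }1:&\quad \mathsf r(L)\;\mathsf s(L')\;S_1\;\mathsf r(U_0)\;\mathsf s(U_0')\;\mathsf s(e_1')\,\mathsf r(e_1),\\
\text{thread }i\ge2:&\quad S_i\;\mathsf s(e_i')\,\mathsf r(e_i).
\end{aligned}$$

Follow it by $t$ copy passes, called *filters*. In the $i$-th filter, the list of thread $i$ is $L'$, then the outputs of $S_i$, then $U'$. The list of each other thread $j$ consists of the outputs of $S_j$.

Each simulated step moves some padding from the left of the word to its right. Simulating the whole chain of Lemma 5.2 gives the following.

**Lemma 5.4.** *Let $R$ be a nonempty relation on words of type $\alpha\ne0$. For every sufficiently large $P$, there is a sequence of passes, each receiving the outputs of the previous one, with the following property. If the input holds $1^P\,x\,1^t$, then the possible outputs are exactly the orders that hold $y\,1^{t+P}$ with $(x,y)\in R$.*

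**Passes on a channel.** Consider one channel of capacity $D+1$. Thread 1 starts with a *prologue* that sends $x_1,\dots,x_D$. Then come passes $\Pi_1,\Pi_2,\dots$, each receiving only messages of the prologue or of earlier passes. Finally, an *epilogue* receives the remaining messages. We require $\Pi_1$ to be a copy pass on $x_1,\dots,x_D$ in which every list is nonempty and the list of thread 1 starts with $x_1$.

Let $\mathrm{In}_j$ contain the inputs of $\Pi_1,\dots,\Pi_j$. Let $\mathrm{Out}_j$ contain their outputs and $x_1,\dots,x_D$. Given a concretization, call a set of messages *initial* if it forms a prefix of the order of sending.

**Lemma 5.5.** *In every concretization $\sigma$, the set $\mathrm{Out}_0$ is initial. If $\mathrm{In}_{j-1}$, $\mathrm{Out}_{j-1}$ and $\mathrm{In}_j$ are initial, then $\mathrm{Out}_j$ is initial and $\sigma$ restricts to a run of $\Pi_j$.*

Thus no barriers are needed. As long as each pass finds its inputs at the front of the queue, we may analyse the passes one at a time.

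### 5.3 Hardness with $m$ Channels

**Overview.** Each channel stores a cyclic list of cells and a constant amount of padding. We rewrite the cells next to the padding and copy all others.

**Layout.** Fix $g\ge1$ and let $b=\lfloor\log M(t,tg)\rfloor$. Encode $\Sigma$ injectively by *codewords* of type $(g,\dots,g)$. A *cell* is a codeword followed by $1^t$, and has length $c=tg+t$.

Each channel has $d=\lceil\rho/m\rceil+1$ cells. One is a spare, and the registers are distributed among the others. Between operations, a channel holds the *normal form*

$$1^P\,C_1\cdots C_d,$$

where $C_1,\dots,C_d$ are its cells in a cyclic shift known to the reduction. Its capacity is $k=P+dc+1$. We choose $P\ge1$ large enough for Lemma 5.4 to apply to every nonempty relation on one or two codewords. There are finitely many, so $P$ depends only on $t$ and $g$.

**Rewriting cells.** The padding and the first one or two cells form a window $1^P x\,1^t$. Here $x$ is a codeword, or two codewords separated by $1^t$. To apply a relation to these codewords, use the passes of Lemma 5.4. Follow each of them by a standard copy pass on the remaining cells, if there are any. This returns the window to the front.

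At the end, the window holds $y\,1^t\,1^P$. A standard copy pass on $y\,1^t$ restores the normal form, with the rewritten cells at the back.

Rewriting one cell by the identity shifts the cells cyclically. Rewriting two cells can swap them. Hence polynomially many passes apply any nonempty relation to any one or two cells of a channel.

**Comparing cells in different channels.** Shift both cells to the first position. Take the standard copy passes on the two windows $1^PC_1$ and merge them. For messages $x$ of the first channel and $y$ of the second with the same colour and number, the thread of that colour executes

$$\mathsf s(x')\,\mathsf s(y')\,\mathsf r(y)\,\mathsf r(x).$$

Then apply a standard copy pass to the remaining cells of each channel.

**Reduction.** Each channel starts with a prologue that sends the all-zero normal form, followed by a standard copy pass on all of it. We then translate the instructions in order. If registers $i,j$ share a channel, we apply $(i,j,R)$ directly. Otherwise we use the spare cell in the channel of $i$:

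1. Overwrite the spare with an arbitrary codeword, and compare it with $j$.
2. Apply $R$ to $i$ and the spare.
3. Overwrite $j$ with an arbitrary codeword, and compare it with the spare.

At the end we reset the spares to zero. In the epilogue of each channel, thread 1 receives the messages in the order of the all-zero normal form.

**Lemma 5.6.** *The resulting VCh-rf instance is consistent iff the program accepts.*

The instance has polynomial size, and $km=c\rho+O(1)$ because $m$ is fixed. The number $M(t,tg)$ is the largest of at most $(tg+1)^t$ multinomial coefficients with sum $t^{tg}$. Therefore $b/c\to\log t$ as $g\to\infty$.

Given $0<\varepsilon<1$, choose $g$ so that $c\log(t-\varepsilon)\le(1-\delta)b$ for some $\delta>0$. An $O^*((t-\varepsilon)^{km})$ algorithm would then contradict Lemma 2.1. This proves Theorem 1.1.

## 6 Other Related Work

**Shared-memory consistency.** Frontier graphs go back to Gibbons and Korach [4]. Mathur, Pavlogiannis and Viswanathan [8] prove W[1]-hardness in the number of threads, which concerns the polynomial factor that we suppress. Chini and Saivasan [2] give algorithms that are single-exponential in the number of writes, and exclude subexponential dependence under ETH. Such lower bounds leave the base undetermined.

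**Shared queues.** Di Giusto, Ferré, Laversa and Lozes [3] study one unbounded queue shared by all processes, under the name FIFO n-n. With matched messages, consistency in that model takes polynomial time, as discussed in [9]. The single-channel case of Theorem 1.1 therefore depends on the capacity bound. That bound acts as a maximum distance between messages, much like the constraints of directed bandwidth studied by Bodlaender and Mallem [1].

**Optimal bases.** Packing groups of Boolean variables into groups of larger states is due to Lokshtanov, Marx and Saurabh [7]. Encoding a dynamic program back into bounded-width satisfiability, as in Lemma 3.1, follows Iwata and Yoshida [5] and Lampis [6]. Giving each path its own coordinates, as in our maze, is a familiar way to route wires in three dimensions. We know of no earlier result that determines the optimal bases for channel consistency.

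## 7 Conclusion

For fixed $t\ge3$ and under pw-SETH, frontier search has the optimal base on a fixed number of channels. For fixed capacity $k\ge2$, it has the optimal base for VCh-rf and for drained VCh once impossible contents are discarded. At capacity $t+1$, the reads-from relation strictly lowers that base.

Our lower bounds do not cover two threads, and we have no formula for $B(t,k)$ when $k>t+1$. For VCh with unreceived messages and $k>t$, we place the optimal base between $B(t,k)$ and $\min(k!,t^k)$ but do not determine it.

## A Proofs for Sections 1–3

**Proof of Theorem 1.4.** The VCh-rf template of Section 4.2 has $M(t,k)$ live sequences, and Section 3.1 gives the upper bound on $B$. The values of $M$ for $k\le t+1$ follow from its definition. It remains to compute $B(t,t+1)$.

*Upper bound.* All live sequences at a cut have the same multiset of values. If they have length at most $t$, or if a value repeats, there are at most $(t+1)!/2$ of them. This is at most $(t^2-t+1)(t-1)!$, because $(t-1)(t-2)\ge0$.

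Otherwise there are $t+1$ distinct values. The last value of a live sequence belongs to some thread's last send before the cut. As the instance is drained, the first value belongs to some thread's first receive after the cut. So some value is never last, and some value is never first. Inclusion–exclusion leaves at most

$$(t+1)!-2\,t!+(t-1)!=(t^2-t+1)(t-1)!$$

sequences.

*Lower bound.* Use capacity $t+1$, and let thread $i$ execute

$$\mathtt{rcv}(0)\;\mathtt{snd}(0)\;\mathtt{snd}(i)\;\big|\;\mathtt{rcv}(i-1)\;\mathtt{rcv}(t)\;\mathtt{snd}(t).$$

Thread 1 also has an initial $\mathtt{snd}(0)$ and a final $\mathtt{rcv}(t)$. The instance is drained. Let $w$ be a permutation of $0,\dots,t$ with last value $i\ne0$ and first value $j-1\ne t$. Schedule the threads as follows.

1. Thread 1 sends its initial 0. Each thread other than $i$ in turn receives and resends 0. Thread $i$ then receives 0, which empties the channel.
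2. The threads send $w$, with thread $i$ sending the 0. This respects its program order because $i$ is last in $w$. All threads are now at the cut.
3. The threads receive $w$, with thread $j$ receiving the value $t$. This respects its program order because $j-1$ is first in $w$.
4. Thread $j$ sends $t$, each other thread in turn receives and resends it, and thread 1 performs its final receive.

Every such $w$ is therefore live, and their number is the one displayed above. ∎

**Proof of Lemma 2.1.** Take a formula with a decomposition of width $p$. Greedily assign each variable one of $p+1$ bit positions, so that variables sharing a bag get different positions. Store these bits in $\lceil(p+1)/b\rceil$ registers, and use one more register as a flag.

The program scans the bags. When a variable first appears, it sets the corresponding bit nondeterministically. It tests each clause at a bag containing the clause's variables. To do so, it clears the flag, sets the flag for each literal that is true, and blocks if the flag is still clear. At the end it clears all registers.

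Each action involves at most two registers, and the program accepts iff the formula is satisfiable. Since $b\rho\le p+1+2b$, an algorithm with the stated running time would refute pw-SETH. ∎

**Proof of Lemma 3.1.** Divide the cells into blocks of at most $g$, and encode each block by $\lceil g\log\beta\rceil$ bits. Introduce variables $C_\tau$ for the control at time $\tau$, and $G_{\tau,j}$ for block $j$ at time $\tau$.

For each $\tau$ and $j$, impose one constraint on $C_\tau,C_{\tau+1},G_{\tau,j},G_{\tau+1,j}$. If the accessed cell lies in block $j$, the constraint requires a legal step that leaves the other cells of the block unchanged. Otherwise it requires the block to be unchanged. Each constraint has $O(\log n)$ variables, and hence a CNF of polynomial size. Add the initial and final conditions.

List one bag for each $(\tau,j)$, in lexicographic order. It contains $C_\tau$, $C_{\tau+1}$, all $G_{\tau+1,j'}$ with $j'\le j$, and all $G_{\tau,j'}$ with $j'\ge j$. This is a path decomposition of width at most $\nu(\log\beta+1/g)+O(\log n)$.

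If pw-SETH fails with some $\delta>0$, choose $g$ so that $(1-\delta)(\log\beta+1/g)<\log\beta$. The satisfiability algorithm then has the required running time. ∎

## B Proofs for Section 4

**Proof of Lemma 4.1.**

*Concretization ⇒ order in $\Lambda$.* Every event before a barrier precedes every event after it, which separates $E$ from the other fragments. Critical sections do not overlap, so their order assigns truth values to the variables of $F$. By FIFO, a literal $\lambda$ is true iff $\mathsf r(\lambda^+)$ precedes $\mathsf r(\lambda^-)$. A falsified clause would give the cycle

$$\mathsf r(\lambda_1^-)<\mathsf r(\lambda_1^+)<\mathsf r(\lambda_2^-)<\mathsf r(\lambda_2^+)<\mathsf r(\lambda_3^-)<\mathsf r(\lambda_3^+)<\mathsf r(\lambda_1^-).$$

Hence $F$ is satisfied, and the order of $E$ lies in $\Lambda$.

*Order in $\Lambda$ ⇒ interleaving.* Extend the atoms to a satisfying assignment of $F$, and run the critical sections accordingly. Each literal channel gets exactly two messages, so no send on it blocks.

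In a clause test, the three program-order constraints and the three FIFO constraints orient a hexagon. A true literal reverses one edge of the cycle above, so this orientation is acyclic. Execute the six receives in a topological order. Executing the barriers between the parts then leaves all auxiliary channels empty. ∎

**Proof of Lemma 4.2.** All the sequences $w_q$ have the same length $\ell$. As the template is drained, the first $\ell$ receives of $\sigma_q^+$ spell $w_q$. Thus $\sigma_q^+$ can run from content $w_{q'}$ iff $q=q'$, and it then empties the channel. From an empty channel, $\sigma_q^-$ produces $w_q$.

*Consistency ⇒ acceptance.* By Lemma 4.1, the events on register channels execute gadget by gadget, following schedules from the sets $\Lambda$. Inductively, the channels encode a register valuation before each instruction gadget. The schedule for $((x,y),(x',y'))$ can execute only if the two registers hold $x,y$, and it leaves $x',y'$ in them. The first and last gadgets enforce the zero valuations. This gives an accepting run. The argument also covers VCh-rf, since matched events have equal values.

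*Acceptance ⇒ consistency.* Choose the schedules given by an accepting run, extend them by Lemma 4.1, and concatenate them. In the VCh-rf case, the result respects reads-from because the values of the template are distinct. ∎

## C Proofs for Section 5

**Proof of Lemma 5.1.** To obtain $z_q$, walk inside the first cube to the start of $\pi_q$, follow $\pi_q$, and finish inside the last cube. Each leg of $\pi_q$ passes exactly one marked token.

Conversely, let $u$ stay in $A$. At a point $p$, the vector $(\lfloor p_i/T\rfloor)_i$ counts the marked tokens passed so far. It is $0$ exactly in the first cube, and $2\alpha$ exactly in the last. So the points of $u$ outside the cubes form a contiguous subpath. It is nonempty because there are at least two marked tokens.

Let $p\in\pi_q$ and $p'\in\pi_{q'}$ be consecutive points of this subpath. All but at most one coordinate of $p$ are congruent to $2q$ modulo $T$. The same holds for $p'$ and $2q'$. Since $t\ge3$, some coordinate $i$ satisfies both congruences. Then $p_i$ and $p_i'$ are even and differ by at most one. They are therefore equal, and $q=q'$.

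The subpath thus lies in a single $\pi_q$. It follows that the prefixes of $\bar u$ and $z_q$ of any given length have the same type. Hence $\bar u=z_q$. ∎

**Proof of Lemma 5.2.**

*Check.* Number the sends of a run in order, and likewise the receives. Suppose the block of a token has sends numbered $q_1<q_2$ and receives numbered $p_1<p_2$. Just after its second send, the surplus is at least $q_2-(p_1-1)$. Hence $q_2\le p_1+1$, which gives $q_1\le p_1$ and $q_2\le p_2$.

The send numbers and the receive numbers have the same total, so equality holds for every token. In particular $p_2=p_1+1$. Thus Check accepts only words of the form $u[2]$, and it preserves them. It accepts every such word by running the blocks one at a time.

*Guess followed by Check.* If Guess outputs $u[2]$, the two sends of each block are consecutive among all sends. The blocks therefore do not overlap, and the input is the word spelled by the input tokens of $u$. Conversely, the blocks can be run in any order $u$. So the two steps relate $x$ to exactly those $u[2]$ for which the input tokens of $u$ spell $x$.

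*Relay.* On input $u[\varphi]$, the receives of each block are consecutive among all receives, and they enclose its sends. So the blocks execute one at a time in the order $u$, and the output is $u[\psi]$. Within a block, the surplus falls, then rises by $\psi(e)$, and then falls by one. The run therefore exists iff the surplus at the end of every block is at most $h-1$.

*Excluding a point.* Consider Relay$(\varphi_v,\psi_v,h_v)$ when the path $u$ has reached a point $p$. Using Iverson brackets, thread $i$ has contributed surplus $[p_i=v_i]-[v_i=0]$. The total is

$$|\{i:p_i=v_i\}|-(t-h_v).$$

This is at most $h_v-1$ iff $p\ne v$. As $0,N\in A$, we have $v\ne0$ and $v\ne N$. Hence $h_v\ge1$ and the final surplus is at most $h_v-1$, so the step is valid. The three relays for $v$ preserve $u[2]$ if $u$ avoids $v$, and have no run otherwise.

*The whole chain.* It follows that $x$ is related to $y$ iff some path $u$ in $A$ has input tokens spelling $x$ and output tokens spelling $y$. By Lemma 5.1, the possible words $\bar u$ are the words $x'y'$ with $(x',y')\in R$. Since $x'$ has type $\alpha$, its letters are exactly the input tokens. So $x=x'$ and $y=y'$. ∎

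**Proof of Lemma 5.3.** Suppose all threads are between pairs, so the surplus is 0. The next event is a send, after which the surplus is 1. The event after it must be a receive, and only the thread that just sent is ready to receive. By induction, the pairs execute one at a time. They can do so in any order that agrees with the lists. ∎

**Proof of Lemma 5.4.** First consider the simulation of one step, on the input order $L\,w\,U$. By Lemma 5.3, the filters together let through exactly the orders $L'\,w'\,U'$ in which $w'$ interleaves the outputs of $S_1,\dots,S_t$. We show that such an order can be produced iff the step relates $w$ to $w'$.

*Step ⇒ pass.* Execute $\mathsf r(L)\,\mathsf s(L')$, which leaves surplus $1-h$. Then execute the run of the step, during which the surplus is at most 1. Next execute $\mathsf r(U_0)\,\mathsf s(U_0')$, which brings the surplus to 0 without exceeding it. Finish with the $t$ last pairs in order.

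*Pass ⇒ step.* Restrict the run to $S_1,\dots,S_t$, and consider the moment just after one of their sends. If all their receives have occurred, the restricted surplus is at most $\Delta<h$. Otherwise the input order shows that no message of $U$ has been received, while the output order shows that all of $L'$ has been sent. The restricted surplus is then at most $1+|L|-|L'|=h$. So the restriction is a run of the step.

Now simulate the chain of Lemma 5.2, starting with the first $P$ messages as $L$ and the last $t$ as $U$. The last slack in the chain is large, so raising it does not change the relation. For every sufficiently large $P$, we can therefore arrange that the numbers $h-1$ sum to exactly $P$.

Then $L$ is always long enough, and it ends empty. The list $U$ never shrinks, since $\Delta\le h-1$. The total number of messages is preserved, so $U$ ends with $t+P$ messages. We give these colour 1. ∎

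**Proof of Lemma 5.5.** Let $\mathrm{pos}(x)$ be the position of $x$ in the order of sending, which is also the order of receiving. Since the capacity is $D+1$,

$$\mathsf s(y)\text{ precedes }\mathsf r(x)\quad\Longrightarrow\quad \mathrm{pos}(y)\le \mathrm{pos}(x)+D.\tag{1}$$

The first receive of every thread lies in $\Pi_1$. So the message at position 1 belongs to the prologue, and it must be $x_1$. Thread 1 begins with $\mathsf s(x_1)\cdots\mathsf s(x_D)\,\mathsf s(x_1')\,\mathsf r(x_1)$, and (1) gives $\mathrm{pos}(x_1')\le D+1$. Hence $x_1,\dots,x_D$ occupy the first $D$ positions.

For the second claim, recall that no thread ends a pass with a send. So every send of $\Pi_j$ precedes the receive of some message in $\mathrm{In}_j$. By (1), its position is at most $|\mathrm{In}_j|+D=|\mathrm{Out}_j|$. As $\mathrm{Out}_{j-1}$ is initial, so is $\mathrm{Out}_j$.

The $q$-th send of $\Pi_j$ therefore has position $|\mathrm{In}_{j-1}|+D+q$. By the capacity bound, the first $|\mathrm{In}_{j-1}|+q-1$ messages are received before it. These include $q-1$ inputs of $\Pi_j$. So the surplus within $\Pi_j$ never exceeds 1. ∎

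**Proof of Lemma 5.6.**

*Consistency ⇒ acceptance.* The projection of the instance onto each channel has the form required by Lemma 5.5, because the normal form starts with colour 1 and contains every colour. Fix a concretization. We show by induction over the operations that every pass finds its inputs at the front of the queue, and that the normal form holds between operations. Here the queue after $\Pi_j$ means $\mathrm{Out}_j\setminus\mathrm{In}_j$, in the order of sending.

During a rewrite, the passes alternate between the window and the remaining cells. By Lemma 5.5, each of these stays contiguous and returns to the front in turn, whatever the order inside the window. So all these passes execute as runs. Lemma 5.3 preserves the remaining cells, and Lemma 5.4 turns the window into $y\,1^{t+P}$ with $(x,y)$ in the chosen relation. The final copy pass then finds $y\,1^t$ at the front and restores the normal form.

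During a comparison, each projection consists of copy passes, so both channels keep their contents. By Lemma 5.3, the intervals from $\mathsf s(x')$ to $\mathsf r(x)$ on the first channel are disjoint. Each contains the corresponding receive $\mathsf r(y)$ on the second channel. The two windows therefore hold the same word, and the two cells are equal.

Thus every translated instruction changes its two registers according to its relation, and changes no other register. By FIFO, the epilogues force the final values to be zero. This gives an accepting run.

*Acceptance ⇒ consistency.* Follow an accepting run, choosing each arbitrary codeword so that the next comparison succeeds. Execute the passes one after another, using the runs from Lemmas 5.3 and 5.4. In a comparison, execute the blocks of four events in the common order of the two windows.

Before each pass, its channel holds $k-1$ messages, with the inputs of the pass at the front in the required order. The surplus within a pass is at most 1, so the capacity is respected. At the end, each channel holds the all-zero normal form, which its epilogue receives. ∎
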